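# Signs and Limits

Claude

*Autonomous unpublished manuscript*

## Well-Defined Expected Rewards in Countable MDPs and Games as Nested Fixed Points, with an Application to Weakest Preexpectations

**Abstract.** Batz, Kaminski, Matheja, and Winkler characterized the optimal total expected rewards of countable, finitely branching Markov decision processes (MDPs) with rewards in $[0,\infty]$ as least fixed points of Bellman operators. This characterization fails when rewards have both signs. It also fails when runs are paid for their limit behavior, for example through a penalty for divergence.

We give a nested fixed point formula over the Bellman operator that covers both situations without boundedness assumptions. It applies to countable stochastic games where, in each state, one player chooses among countably many actions or both choose among finitely many. Step rewards lie in $[-\infty,\infty]$. A run also earns a possibly infinite limit reward, given by a limsup or liminf under finitely many priorities. The only further hypothesis is that no pair of randomized schedulers makes both the expected gains and the expected losses infinite. Under the same hypothesis, we obtain a sound weakest preexpectation calculus with mixed signs, angelic and demonic choice, and an arbitrary reward for divergence.

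## 1 Introduction

A probabilistic program with nondeterministic choices has one expected reward for each way of resolving them, and verification asks for the best or the worst. Often the reward is not a sum of non-negative terms. A program may both earn and spend a resource. A non-terminating run may count as a success, as in partial correctness, or as infinitely expensive, as in shortest path problems. Some choices may belong to a controller and others to an adversary.

**MDP.** The main theorem of Batz et al. [1] concerns countable, finitely branching MDPs with rewards in $[0,\infty]$. It identifies the minimal and maximal total expected rewards with the least fixed points of the two Bellman operators. Results of this kind go back to Blackwell [2] and Strauch [3]. They are also known for turn-based games [4], concurrent games [5], and several objectives [6]. All of them concern rewards of one sign.

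With both signs, the maximal expected reward of an MDP still solves Bellman's equation if expected gains are always finite, but value iteration may find a wrong solution [7, 8]. The minimal cost among terminating schedulers is also not the least solution in general. Bertsekas [9] singles it out within a class of functions defined through those schedulers.

**PP.** For probabilistic programs, the theorem of [1] yields soundness of weakest preexpectation calculi. These calculi take non-negative postexpectations and give divergence no reward of its own. Kaminski and Katoen [10] treat mixed signs for programs without nondeterminism.

**FP.** Limit behavior is usually described by nesting least and greatest fixed points. For stochastic games with *bounded* payoffs, this was done for limsup payoffs [11], parity objectives [12], the probabilistic $\mu$-calculus [13], and priority payoffs [14]. For games *without chance*, there are nested formulas with unbounded values [15] and with sums of mixed sign [16, 17].

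Chance and unbounded values do not combine in the obvious way. The equation $X=X/2$ describes a loop that terminates almost surely, yet its greatest solution is $\infty$. Truncating the payoff and passing to the limit also gives wrong answers.

**Goal of this Paper.** We want one formula, built from the Bellman operator and lattice operations on functions of the state, that is correct for unbounded step and limit rewards whenever expected rewards are well defined.

**Contributions and Outline.**

- Sections 2 and 3 introduce games and expected rewards. Section 4 defines the nested fixed point.
- Our main result is Theorem 1 in Section 5. For the countable games of Definition 1, the nested fixed point is the optimal expected reward at every state where expected rewards are well defined. Without limit rewards, the formula is
$$\nu Y.\,\mu X.\,\Phi\bigl(X\sqcup(Y\sqcap0)\bigr),$$
where $\Phi$ is the Bellman operator. The main theorem of [1] is a special case.
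- Section 6 shows that several simpler formulas fail, already for finitely branching MDPs.
- Sections 7 and 8 give a calculus for discrete programs and prove it sound whenever expected rewards are well defined.

**Origins of this Paper.** The inner part of our formula follows [11, 12, 17]. Its outermost fixed point is a quantitative relative of the transfinite construction of Kiefer et al. [18] for almost-sure objectives. Unfolding fixed points with ordinals is due to Streett and Emerson [19]; see [20] for lattices. Steering a play by numerical claims is Martin's method [21], and Lemma 3 is a discrete analogue of the comparison of Perron's minor functions with the Lebesgue integral. Determinacy for unbounded payoffs is studied in [22]. What we claim as new is the fixed point characterization, not the existence of a value.

## 2 Markov Decision Processes and Games

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and let $0\cdot(\pm\infty)=0$. A finite or countable sum of extended reals is the sum of the positive parts minus the sum of the negative parts, where
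$$\infty-\infty=\infty.$$
Such sums are monotone in every summand. The convention makes our operators total. We do not use it to define expected rewards.

**Definition 1 (Games).** A *game* consists of

1. a countable set $S$ of states,
2. non-empty countable sets $A(s)$ and $B(s)$ of actions for the players Max and Min, and
3. a probability distribution $P(s,a,b,\cdot)$ on $S$ for all $s\in S$, $a\in A(s)$, and $b\in B(s)$.

For every $s$, we require that one of $A(s)$ and $B(s)$ is a singleton, or that both are finite.

The players choose simultaneously, and distributions may have infinite support. A *maximizing MDP* is a game in which every $B(s)$ is a singleton. In a *minimizing MDP*, every $A(s)$ is a singleton.

**Definition 2 (Schedulers).** A *deterministic scheduler* maps every history $s_0a_0b_0s_1\ldots s_n$ to an action of its player at $s_n$. A *scheduler* is a probability measure on that player's deterministic schedulers, with the product $\sigma$-algebra.

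An initial state $s$, a scheduler $\sigma$ for Max, and an independent scheduler $\tau$ for Min induce a probability measure on runs. We denote its expectation by $\mathbb E_s^{\sigma,\tau}$.

## 3 Expected Rewards

A run collects a reward in every step and one further reward in the limit.

**Definition 3 (Reward Structures).** A *reward structure* consists of step rewards $\mathsf{rew}\colon S\to[-\infty,\infty]$, weights $u\colon S\to[-\infty,\infty]$, and priorities $\Omega\colon S\to\{1,\dots,d\}$. Let $p$ be the largest priority occurring infinitely often in $\pi=s_0s_1\ldots$. The *limit reward* of $\pi$ is
$$
\mathsf{lrew}(\pi)=\begin{cases}\displaystyle\limsup_{n:\ \Omega(s_n)=p}u(s_n)&\text{if $p$ is odd},\\[2mm]\displaystyle\liminf_{n:\ \Omega(s_n)=p}u(s_n)&\text{if $p$ is even}.\end{cases}
$$

**Definition 4 (Expected Rewards).** The *expected gain* $\mathsf{ER}^+$ and the *expected loss* $\mathsf{ER}^-$ are
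$$
\mathsf{ER}^\pm_{\sigma,\tau}(s)=\mathbb E_s^{\sigma,\tau}\Bigl[\,\sum_{n\ge0}\mathsf{rew}(s_n)^\pm+\mathsf{lrew}(\pi)^\pm\Bigr].
$$
Expected rewards are *well defined at $s$* if no pair $\sigma,\tau$ makes both infinite. In that case, $\mathsf{ER}_{\sigma,\tau}(s)=\mathsf{ER}^+_{\sigma,\tau}(s)-\mathsf{ER}^-_{\sigma,\tau}(s)$.

Expected rewards may be infinite. They are well defined everywhere if, for instance, $\mathsf{rew}\ge0$ and $u\ge0$.

**Example 1 (Reward Structures).**

- With $u=0$, we obtain total expected rewards of mixed sign.
- Let $\mathsf{rew}\ge0$, and let $u$ be $0$ on states of even priority and $\infty$ on the others. The minimal expected reward of an MDP is then the infimum of the expected total cost over all schedulers that satisfy the parity condition almost surely. Almost-sure termination is a special case.
- Real step rewards whose sums do not converge absolutely can be moved into the limit reward. Record the current sum $w$ in the state, which keeps $S$ countable. Then put $\mathsf{rew}=0$, $\Omega=1$, and $u(s,w)=w$. A run now earns the limsup of its partial sums. ◁

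## 4 Basic Fixed Point Theory

The *value functions* $\mathbb V=S\to[-\infty,\infty]$ form a complete lattice under the pointwise order, with join $\sqcup$ and meet $\sqcap$. By the Knaster–Tarski theorem, a monotone $H\colon\mathbb V\to\mathbb V$ has a least fixed point $\mu X.H(X)$ and a greatest fixed point $\nu X.H(X)$. Moreover, $H(K)\le K$ implies $\mu X.H(X)\le K$.

The *approximants* of $H$ are defined for ordinals $\xi$ by
$$H^{<\xi}=\bigsqcup_{\zeta<\xi}H^\zeta,\qquad H^\xi=H(H^{<\xi}).$$
They increase to the least fixed point and eventually reach it. The greatest fixed point has dual approximants.

**Definition 5 (Nested Fixed Point).** Let $o(s)$ be the odd and $e(s)$ the even element of $\{\Omega(s),\Omega(s)+1\}$. For $Z,Z',X_1,\dots,X_{d+1}\in\mathbb V$ and $M,N\in\mathbb N$, define $G\in\mathbb V$ by
$$
G(s)=Z(s)\ \sqcup\ \bigl((-N)\sqcap Z'(s)\bigr)\ \sqcup\ X_{o(s)}(s)\ \sqcup\ \bigl(u(s)\sqcap M\sqcap X_{e(s)}(s)\bigr).
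$$
For monotone $F\colon\mathbb V\to\mathbb V$, let
$$
\mathsf{Fix}(F)=\mu Z.\ \sup_M\ \nu Z'.\ \inf_N\ \eta_{d+1}X_{d+1}.\ \cdots\ \eta_1X_1.\ F(G),
$$
where $\eta_j$ is $\mu$ for odd $j$ and $\nu$ for even $j$.

There are shorter versions. If $u$ is bounded above by a real number, one may delete $Z$ and $M$ from the binders and from $G$. If $u$ is bounded below by a real number, one may delete the binders of $Z'$ and $N$ and the second term of $G$. All results below hold for each of these versions.

We think of an inequality $v<\mathsf{Fix}(F)(s)$ as a *claim* $v$ made at $s$. The next lemma passes claims from step to step while controlling their limit behavior.

**Lemma 1 (Unfolding).** *Let $F$ be monotone, $s_0\in S$, and $v_0\in\mathbb R$.*

1. *If $v_0<\mathsf{Fix}(F)(s_0)$, there is a rule that determines $x_n\in\mathbb V$ from $(s_0,v_0),\dots,(s_n,v_n)$ and has the following property. However the pairs $(s_{n+1},v_{n+1})\in S\times\mathbb R$ are chosen subject to $v_{n+1}<x_n(s_{n+1})$, we have $v_n<F(x_n)(s_n)$ at every stage. If the sequence is infinite, then*
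$$\liminf_n v_n<\infty\quad\text{and}\quad\liminf_n v_n\le\mathsf{lrew}(s_0s_1\ldots).$$
2. *If $v_0>\mathsf{Fix}(F)(s_0)$, there is such a rule for pairs chosen subject to $v_{n+1}>x_n(s_{n+1})$. It ensures $v_n>F(x_n)(s_n)$ and, for infinite sequences,*
$$\limsup_n v_n>-\infty\quad\text{and}\quad\limsup_n v_n\ge\mathsf{lrew}(s_0s_1\ldots).$$

*Proof.* See Appendix A.1. ∎

## 5 Expected Rewards via Nested Fixed Points

Below, $\alpha$ and $\beta$ range over finitely supported distributions on $A(s)$ and $B(s)$. Actions are identified with point masses. We write
$$E_{s,\alpha,\beta}[x]=\sum_{a,b,t}\alpha(a)\,\beta(b)\,P(s,a,b,t)\,x(t).$$

**Definition 6 (Bellman Operator).** The monotone map $\Phi\colon\mathbb V\to\mathbb V$ is given by
$$\Phi(x)(s)=\sup_\alpha\ \inf_{b\in B(s)}\ \bigl(\mathsf{rew}(s)+E_{s,\alpha,b}[x]\bigr).$$

In an MDP this is the usual supremum or infimum over actions. The minimax theorem can fail for matrices with entries $\pm\infty$, but the following substitute suffices.

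**Lemma 2 (One Step).** *Let $x\in\mathbb V$, $s\in S$, and $v\in\mathbb R$.*

1. *If $v<\Phi(x)(s)$, some $\alpha$ satisfies $v<\mathsf{rew}(s)+E_{s,\alpha,b}[x]$ for all $b$.*
2. *If $v>\Phi(x)(s)$, some $\beta$ satisfies $-v<-\mathsf{rew}(s)+E_{s,a,\beta}[-x]$ for all $a$.*

*Proof.* See Appendix A.2. ∎

To turn one-step inequalities into a lower bound, one usually assumes uniform integrability (cf. [23]). We use instead that Lemma 1 controls *every* run, including those in null sets.

A *probability tree* is a rooted tree in which each node $h$ has countably many children $h'$, with positive probabilities $p(h')$ that sum to one. Its infinite branches $h_0h_1\ldots$ carry the induced probability measure.

**Lemma 3 (From Claims to Expectations).** *In a probability tree, let $r$ map nodes to $[-\infty,\infty]$, and let $g$ be a Borel map from branches to $[-\infty,\infty]$. Let $W$ map nodes to $[-\infty,\infty)$, with a real value at the root $h_0$. Suppose that*

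- *(a) $W(h)\le r(h)+\sum_{h'}p(h')W(h')$ at every node $h$, and*
- *(b) $\liminf_nW(h_n)<\infty$ and $\liminf_nW(h_n)\le g$ on every branch.*

*Then*
$$W(h_0)+\mathbb E\Bigl[\sum_n r(h_n)^-+g^-\Bigr]\ \le\ \mathbb E\Bigl[\sum_n r(h_n)^++g^+\Bigr].$$

*Proof.* See Appendix A.3. ∎

**Theorem 1 (Expected Rewards via Nested Fixed Points).** *Consider a game as in Definition 1 with a reward structure as in Definition 3. Let $V=\mathsf{Fix}(\Phi)$ and $s\in S$.*

1. *For every real $v<V(s)$, there is a $\sigma$ with $\mathsf{ER}^+_{\sigma,\tau}(s)\ge v+\mathsf{ER}^-_{\sigma,\tau}(s)$ for all $\tau$.*
2. *For every real $v>V(s)$, there is a $\tau$ with $\mathsf{ER}^+_{\sigma,\tau}(s)\le v+\mathsf{ER}^-_{\sigma,\tau}(s)$ for all $\sigma$.*
3. *If expected rewards are well defined at $s$, then*
$$V(s)=\sup_\sigma\inf_\tau\mathsf{ER}_{\sigma,\tau}(s)=\inf_\tau\sup_\sigma\mathsf{ER}_{\sigma,\tau}(s).$$

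*Proof (sketch).* A player maintains claims by Lemma 1 and chooses actions by Lemma 2. Against any deterministic opponent, Lemma 3 applies to these claims. Appendix A.4 contains the full proof. ∎

We call the quantity in item 3 the *value* at $s$.

**Corollary 1 (Total Expected Rewards).** *Let $u=0$, and let expected rewards be well defined at all states. Then the value is*
$$\nu Y.\,\mu X.\,\Phi\bigl(X\sqcup(Y\sqcap0)\bigr)\;=\;\mu X.\,\nu Y.\,\Phi\bigl(X\sqcup(Y\sqcap0)\bigr).$$
*If $\mathsf{rew}\ge0$, it is the least non-negative fixed point of $\Phi$.*

*Proof.* Apply Theorem 1 with the shortest version of $\mathsf{Fix}$, once for $\Omega=1$ and once for $\Omega=2$. In both cases the limit reward is $0$.

If $\mathsf{rew}\ge0$, the value $V$ is non-negative, so the first formula gives $V=\mu X.\Phi(X\sqcup0)$. The map $X\mapsto\Phi(X\sqcup0)$ takes only non-negative values. Its fixed points are therefore exactly the non-negative fixed points of $\Phi$. ∎

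For non-negative rewards in an MDP, the expected reward of a scheduler is an average of those of deterministic schedulers. The infimum and supremum can thus be restricted to the latter. Hence Corollary 1 contains both parts of the main theorem of [1].

## 6 Failure of Simpler Characterizations

Throughout this section, $\Omega=1$, and $\bot$ is an absorbing state with $\mathsf{rew}(\bot)=u(\bot)=0$.

**Example 2 (Mixed Signs).** Let $u=0$. At a state $s$ with reward $0$, Max may stay, or move to $\bot$ through two states with rewards $1$ and $-1$, in this order. The value at $s$ is $0$. The least and greatest fixed points of $\Phi$ are $-\infty$ and $\infty$. Value iteration also fails, since $\Phi^n(0)(s)=1$ for all $n\ge2$. ◁

**Example 3 (Unbounded Weights).** Let $\mathsf{rew}=0$, and let $s$ move to itself or to $\bot$ with probability $1/2$ each. The value at $s$ is $0$ for every choice of $u(s)$. However, the formula without $Z$ and $Z'$,
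$$\nu X_2.\,\mu X_1.\,\Phi\bigl(X_1\sqcup(u\sqcap X_2)\bigr),$$
yields $\infty$ at $s$ if $u(s)=\infty$, and $-\infty$ if $u(s)=-\infty$. ◁

Nor can the fixed point over $Z$ be replaced by a limit of truncations. The following construction adapts [18, Example 1].

**Proposition 1 (Length of the Outer Iteration).** *For every countable ordinal $\gamma\ge1$, there is a finitely branching minimizing MDP with $\mathsf{rew}=0$, weights in $\{0,\infty\}$, and a state of value $\infty$ with the following property. For all $\xi<\gamma$, the approximant $H^\xi$ of*
$$H(Z)=\sup_M\ \nu X_2.\,\mu X_1.\,\Phi\bigl(Z\sqcup X_1\sqcup(u\sqcap M\sqcap X_2)\bigr)$$
*is at most $0$ at that state.*

By Theorem 1, $H^0$ is the limit of the values for the truncated weights $u\sqcap M$.

*Proof.* Besides $\bot$, take states $(\zeta,k)$ of weight $\infty$ for all $\zeta\le\gamma$ and $k\ge1$. We call $\zeta$ the row. Action $L$ leads to $(\zeta,k+1)$. For $\zeta>0$, let $\zeta_1,\zeta_2,\ldots$ list the ordinals below $\zeta$, each infinitely often. In such a row, a second action $R$ leads to $(\zeta_k,1)$ with probability $2^{-k}$, and otherwise to $\bot$. By induction on $\zeta$, no scheduler reaches $\bot$ almost surely from $(\zeta,k)$. Thus all these states have value $\infty$.

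Let $I_\xi$ be $\infty$ on the rows below $\xi$ and $0$ elsewhere. We show $H(I_\xi)\le I_{\xi+1}$. Fix $M$, and let $X$ be the corresponding term of $H(I_\xi)$. Let $K$ be $\infty$ on the rows below $\xi$, $M$ on the other rows, and $0$ at $\bot$. Action $L$ gives $\Phi(K)\le K$. As $K$ dominates $I_\xi$ and $u\sqcap M$, we get $X\le K$.

Moreover, $X=\Phi(I_\xi\sqcup X)\ge0$. For $\zeta>\xi$ and every $j\ge k$ with $\zeta_j=\xi$, actions $L$ and $R$ therefore give
$$X(\zeta,k)\le X(\zeta,j)\le2^{-j}M.$$
So $X(\zeta,k)=0$, as required. By induction, $H^\xi\le I_{\xi+1}$, and the latter vanishes at $(\gamma,1)$ for $\xi<\gamma$. ∎

## 7 Probabilistic Programs

We use the language pGCL as in [1], with countably many program states and expressions, and make two changes. The statement $\mathtt{reward}(r)$ admits every $r\in\mathbb Q\cup\{\pm\infty\}$. A program may contain both angelic choices $C_1\sqcup C_2$ and demonic choices $C_1\sqcap C_2$.

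**Definition 7 (Operational Game).** The states are configurations $(C,s)$, final configurations $(\Downarrow,s)$, and an absorbing state $\bot$. A configuration $(C,s)$ executes the first instruction of $C$ by the usual small-step rules. In particular, a loop with a true guard steps to its body followed by the loop. Max resolves angelic choices, and Min resolves demonic ones. Final configurations step to $\bot$.

Fix a *postexpectation* $f$ from program states to $[-\infty,\infty]$ and a *divergence reward* $c\in[-\infty,\infty]$. The step reward is $r$ if the next instruction is $\mathtt{reward}(r)$, it is $f(s)$ at $(\Downarrow,s)$, and it is $0$ otherwise. We put $\Omega=1$, $u(\bot)=0$, and $u=c$ elsewhere.

Besides the rewards of its statements, a run thus earns $f$ if it terminates and $c$ if it does not.

## 8 A Weakest Preexpectation Calculus

Let $\mathsf{Fix}_c$ be the operator of Definition 5 over program states, for $\Omega=1$ and $u=c$. For real $c$, we can take
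$$\mathsf{Fix}_c(F)=\nu Y.\,\mu X.\,F\bigl(X\sqcup(Y\sqcap c)\bigr).$$

**Definition 8 (Weakest Preexpectations).** With $[\varphi]$ the indicator function of a guard $\varphi$, define:

| $C$ | $\mathsf{wp}_c[C]\,(f)$ |
|---|---|
| $\mathtt{skip}$ | $f$ |
| $x:=E$ | $f[x/E]$ |
| $\mathtt{reward}(r)$ | $r+f$ |
| $C_1;C_2$ | $\mathsf{wp}_c[C_1]\,(\mathsf{wp}_c[C_2]\,(f))$ |
| $\{C_1\}[p]\{C_2\}$ | $p\cdot\mathsf{wp}_c[C_1]\,(f)+(1-p)\cdot\mathsf{wp}_c[C_2]\,(f)$ |
| $C_1\sqcup C_2$ | $\mathsf{wp}_c[C_1]\,(f)\sqcup\mathsf{wp}_c[C_2]\,(f)$ |
| $C_1\sqcap C_2$ | $\mathsf{wp}_c[C_1]\,(f)\sqcap\mathsf{wp}_c[C_2]\,(f)$ |
| $\mathtt{if}\,(\varphi)\,\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $[\varphi]\cdot\mathsf{wp}_c[C_1]\,(f)+[\neg\varphi]\cdot\mathsf{wp}_c[C_2]\,(f)$ |
| $\mathtt{while}\,(\varphi)\,\{C'\}$ | $\mathsf{Fix}_c(F)$ for $F(X)=[\varphi]\cdot\mathsf{wp}_c[C']\,(X)+[\neg\varphi]\cdot f$ |

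By induction on $C$, every transformer is monotone, so the fixed points exist. The choice $c=0$ extends ordinary weakest preexpectations. The choice $c=1$ extends weakest liberal preexpectations to unbounded postexpectations.

**Theorem 2 (Soundness).** *If expected rewards are well defined at $(C,s)$ in the operational game for $f$ and $c$, then $\mathsf{wp}_c[C]\,(f)(s)$ is the value at $(C,s)$.*

*Proof (sketch).* We construct claims by induction on $C$, using Lemma 1 for loops, and apply Lemma 3 once to the whole program. Appendix B contains the full proof. ∎

The hypothesis concerns only $C$, $f$, $c$, and $s$. No integrability is required of the intermediate functions that occur in the fixed points.

## 9 Conclusion

For the countable games of Definition 1, one nested fixed point of the Bellman operator gives the value wherever expected rewards are well defined. This removes non-negativity, finite branching, and the restriction to one player from the theorem of [1], and it adds unbounded limit rewards. We have not treated uncountable state spaces or vectors of rewards. Nor have we treated states where both players have a choice and one has infinitely many actions, which [5] allows for non-negative total rewards.

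## A Omitted Proofs on Games

### A.1 Proof of Lemma 1

Number the binders of $\mathsf{Fix}(F)$, including $\sup_M$ and $\inf_N$, from the inside out as *levels* $1,\dots,m$. Let $F_0=F(G)$, and let $F_j$ result from applying the $j$-th binder to $F_{j-1}$. Thus $F_m=\mathsf{Fix}(F)$, and $F_j$ depends only on variables of levels above $j$. An *environment* $\rho$ assigns a value to every variable.

**Part 1.** Suppose that $v<F_j(\rho)(s)$. To *descend from level $j$ at $(s,v)$*, go through $l=j,\dots,1$ and reset the variable of level $l$ so that $v<F_{l-1}(\rho)(s)$, as follows.

- For a $\nu$-variable, take the fixed point $F_l(\rho)$.
- For a $\mu$-variable, let $H$ be $F_{l-1}$ as a function of that variable. Record the least ordinal $\xi$ with $v<H^\xi(s)$, and take $H^{<\xi}$.
- For $M$, take any number that preserves the inequality.
- For $N$, every number preserves the inequality. Take the current time $n$.

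Afterwards, $v<F(G(\rho))(s)$. A descent leaves higher levels unchanged. Hence every fixed point variable, of level $l$ say, always has a value at most $F_l(\rho)$.

Consequently, if the current value of a fixed point variable at $t$ exceeds $w$, we may descend from its level at $(t,w)$. We call this *regenerating* the variable. Regenerating a $\mu$-variable strictly decreases its recorded ordinal, because $w<H^{<\xi}(t)$ implies $w<H^\zeta(t)$ for some $\zeta<\xi$. Otherwise this ordinal changes only when a variable of higher level is regenerated. So in any infinite sequence of regenerations, *the outermost variable regenerated infinitely often is a $\nu$-variable*.

The rule is as follows. At time $0$, descend from level $m$ at $(s_0,v_0)$. Let $x_n$ be $G$ in the environment at time $n$. If $v_{n+1}<x_n(s_{n+1})$, one of the terms of $G(s_{n+1})$ exceeds $v_{n+1}$. Regenerate the variable of the first such term at $(s_{n+1},v_{n+1})$. This maintains $v_n<F(x_n)(s_n)$.

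Consider an infinite sequence and the outermost variable regenerated infinitely often.

*The variable is $Z'$.* Every regeneration of $Z'$ occurs at a claim below $-N$ and resets $N$ to the current time. Hence $\liminf v_n=-\infty$.

*The variable is $X_j$ with $j$ even.* From some time on, $M$ is constant and step $n$ regenerates $X_{o(s_n)}$ or $X_{e(s_n)}$. In the latter case,
$$v_n<\min(u(s_n),M).\tag{1}$$
Let $p$ be the largest priority occurring infinitely often. Then $j\in\{p,p+1\}$.

- If $p$ is odd, then $j=p+1$. This variable is eventually regenerated only at states of priority $p$. So (1) holds for infinitely many $n$ with $\Omega(s_n)=p$.
- If $p$ is even, then $j=p$, and $X_{p+1}$ is regenerated only finitely often. So (1) holds for all but finitely many $n$ with $\Omega(s_n)=p$.

Either way, $\liminf v_n\le\min(M,\mathsf{lrew}(s_0s_1\ldots))$. If $Z$ and $M$ have been deleted, a real upper bound on $u$ takes the place of $M$.

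**Part 2.** Use the order-dual descent, which maintains $v>F_l(\rho)(s)$. Now $\mu$-variables receive their fixed points, and $\nu$-variables receive approximants from above. The number $N$ is chosen to preserve the inequality, and $M$ is set to the current time. A variable may be regenerated at $(t,w)$ if its value at $t$ is below $w$. The outermost variable regenerated infinitely often is a $\mu$-variable.

A new claim $w>G(t)$ exceeds all terms of $G(t)$. We apply the first matching case, skipping deleted variables:

1. If $w>M$, regenerate $Z$.
2. If $w\le-N$, regenerate $Z'$.
3. If $w\le u(t)$, regenerate $X_{e(t)}$.
4. Otherwise, regenerate $X_{o(t)}$.

Cases 1 and 4 are always permitted. In cases 2 and 3, $w$ exceeds the minimum that forms the relevant term but none of its constants. So $w$ exceeds the variable, and these cases are permitted too.

If $Z$ is regenerated infinitely often, then $M$ tends to infinity and $\limsup v_n=\infty$. Otherwise, the outermost variable regenerated infinitely often is $X_j$ for the odd $j\in\{p,p+1\}$. If $p$ is odd, case 4 applies at all but finitely many visits to priority $p$. If $p$ is even, it applies at infinitely many of them. In case 4 we have $v_n>u(s_n)$, so $\limsup v_n\ge\mathsf{lrew}(s_0s_1\ldots)$.

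In this situation, $N$ is eventually constant and case 2 eventually never applies. Thus $\limsup v_n>-\infty$. If $Z'$ and $N$ have been deleted, the same follows from case 4 and the lower bound on $u$. ∎

### A.2 Proof of Lemma 2

Item 1 follows from the definition of $\Phi$. For item 2, put $Q(a,b)=\mathsf{rew}(s)+E_{s,a,b}[x]$. Since $\alpha$ has finite support, the hypothesis reads
$$\sup_\alpha\inf_b\sum_a\alpha(a)Q(a,b)<v.\tag{2}$$
Call $\beta$ *good for row $a$* if one of the following holds:

- $Q(a,b)=-\infty$ for some $b$ in the support of $\beta$.
- All entries $Q(a,b)$ on that support are real, and $\sum_b\beta(b)Q(a,b)<v$.

In the first case, $-\mathsf{rew}(s)+E_{s,a,\beta}[-x]=\infty$. In the second, this expression equals $-\sum_b\beta(b)Q(a,b)>-v$. So it suffices to find a $\beta$ that is good for all rows.

If $A(s)$ or $B(s)$ is a singleton, (2) yields such a point mass. For finite matrices satisfying (2), we use induction on the number of rows.

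Suppose some column $b_0$ contains $-\infty$ but not $\infty$. Delete the rows in which it is $-\infty$. If none remain, take $b_0$. Otherwise, the remaining matrix satisfies (2) and has a good $\beta$ by induction. For small $\varepsilon>0$, the distribution $(1-\varepsilon)\beta+\varepsilon b_0$ is good for all rows.

If there is no such column, the set $B'$ of columns not containing $\infty$ has only real entries. For $\alpha$ of full support, every other column has average $\infty$. Hence $B'\neq\emptyset$ by (2). Distributions of full support are dense, so the real matrix game with columns $B'$ has value below $v$. Von Neumann's minimax theorem provides $\beta$. ∎

### A.3 Proof of Lemma 3

We may assume that the right-hand side is finite. For a node $h$ of depth $n$, let
$$m(h)=\mathbb E\Bigl[\,\sum_{k\ge n}r(h_k)^++g^+\ \Big|\ h_n=h\Bigr].$$
Every node has positive probability, so $m$ is finite. It satisfies $m(h)=r(h)^++\sum_{h'}p(h')m(h')$. By Lévy's convergence theorem for conditional expectations, $m(h_n)\to g^+<\infty$ almost surely.

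*Step 1: $W\le m$.* Let $D=(W-m)^+$. This function is finite, and $D\ge W^+-m$. By (a), we have $W(h)\le r(h)^++\sum p(h')W(h')^+$. Subtracting $m(h)$ gives
$$D(h)\le\sum_{h'}p(h')D(h').$$
By (b), $\liminf D(h_n)=0$ almost surely.

Suppose $D(h)>q>0$. We claim that some finite path from $h$ keeps $D>q$ throughout and ends in a node with $D>q+1$. If not, start at $h$ and stop as soon as $D\le q$, which happens almost surely. The stopped process is a non-negative submartingale bounded by $q+1$. Bounded convergence gives $D(h)\le q$, a contradiction.

Apply the claim successively with $q,q+1,q+2,\ldots$ and concatenate the paths. Since $D$ is finite at every node, this produces an infinite branch on which $D\to\infty$. As $m\ge0$, also $W\to\infty$ on this branch, contrary to (b). Hence $D=0$ everywhere.

*Step 2: passing to the limit.* By Step 1, the positive part of the right-hand side of (a) is at most $m(h)$. If $W(h)$ is real, then (a) forces $r(h)$ and all $W(h')$ to be real, and the sum converges absolutely. By induction from the root, this holds at every node. Put
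$$U_n=m(h_n)-W(h_n)+\sum_{k<n}r(h_k)^-\ \ge 0.$$
By (a) and the equation for $m$, this is a non-negative supermartingale. It therefore converges almost surely. By (b), almost surely
$$\limsup_n\bigl(m(h_n)-W(h_n)\bigr)\ge g^+-g=g^-.$$
Thus $\lim U_n\ge g^-+\sum_kr(h_k)^-$ almost surely. Fatou's lemma gives $\mathbb E[\lim U_n]\le U_0=m(h_0)-W(h_0)$, which proves the assertion. ∎

### A.4 Proof of Theorem 1

*One round.* Suppose Max holds a real claim $v<\Phi(x)(s)$ at state $s$. He fixes $\delta>0$ with $v+\delta<\Phi(x)(s)$ and plays the distribution $\alpha$ that Lemma 2.1 provides for $v+\delta$. After seeing the successor $t$, he privately draws $k\ge1$ with probability $2^{-k}$. His new claim is
$$v'=\begin{cases}x(t)-\delta&\text{if }x(t)<\infty,\\2^k&\text{if }x(t)=\infty.\end{cases}$$
Thus $v'$ is either $-\infty$ or a real number below $x(t)$. For every action of Min,
$$v\le\mathsf{rew}(s)+\mathbb E[v'].\tag{3}$$
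Indeed, if $\mathsf{rew}(s)^++\mathbb E[x(t)^+]=\infty$, then the right-hand side is $\infty$, because $\sum_k2^{-k}2^k=\infty$ and $(x-\delta)^+\ge x^+-\delta$. Otherwise $\mathbb E[v']=\mathbb E[x(t)]-\delta$, and (3) follows from the choice of $\alpha$.

*Item 1.* Start with $s_0=s$ and $v_0=v$. As long as $v_n$ is real, Lemma 1.1 provides $x_n$ with $v_n<\Phi(x_n)(s_n)$, and Max plays one round for $x_n$. Once his claim is $-\infty$, he keeps it and plays fixed actions. There are countably many histories including his private draws. Making all his random choices in advance thus turns this behavior into a scheduler $\sigma$.

Fix a deterministic $\tau$. The histories of positive probability, including the private draws, form a probability tree. Its branches project to runs with the law induced by $\sigma$ and $\tau$. Let $W$ be the claim, $r$ the step reward, and $g$ the limit reward.

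Condition (a) of Lemma 3 is (3), or is trivial if the claim is $-\infty$. Condition (b) holds by Lemma 1.1 on branches whose claims are all real, and trivially on the others. Lemma 3 gives
$$v+\mathsf{ER}^-_{\sigma,\tau}(s)\le\mathsf{ER}^+_{\sigma,\tau}(s).$$
Integrating over deterministic schedulers extends this to every $\tau$.

*Item 2.* Min maintains claims $v_n>\Phi(x_n)(s_n)$ by Lemma 1.2. She plays the round above for $-v_n$, $-x_n$, and $-\mathsf{rew}$, using Lemma 2.2 in place of Lemma 2.1. Her new claim is then either $\infty$, which she keeps, or a real number above $x_n(s_{n+1})$. Lemma 3 applies to the negated claims, step rewards, and limit rewards. It gives $-v+\mathsf{ER}^+_{\sigma,\tau}(s)\le\mathsf{ER}^-_{\sigma,\tau}(s)$ for every deterministic $\sigma$, and hence for every $\sigma$.

*Item 3.* If expected rewards are well defined at $s$, items 1 and 2 give
$$V(s)\le\sup_\sigma\inf_\tau\mathsf{ER}_{\sigma,\tau}(s)\le\inf_\tau\sup_\sigma\mathsf{ER}_{\sigma,\tau}(s)\le V(s).\qquad∎$$

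## B Omitted Proof on Programs (Theorem 2)

We prove the following by induction on $C$, for all $f$, all $s$, and all real $v<\mathsf{wp}_c[C]\,(f)(s)$. Starting with claim $v$, Max can choose actions and claims in $[-\infty,\infty)$ during the execution of $C$ such that, whatever Min does:

- (i) Every step satisfies (3).
- (ii) If $C$ terminates in $t$, the last claim is $-\infty$ or less than $f(t)$.
- (iii) On every non-terminating execution, the liminf of the claims is less than $\infty$ and at most $c$.

As before, a claim $-\infty$ is kept forever. This meets all three conditions.

*$C$ is neither a sequential composition nor a loop.* Let $x$ map a successor $(C',s)$ to $\mathsf{wp}_c[C']\,(f)(s)$, and a successor $(\Downarrow,t)$ to $f(t)$. By Definition 8, $\mathsf{wp}_c[C]\,(f)(s)=\Phi(x)(C,s)$. Max plays one round for $x$ as in Appendix A.4. If the successor is $(C',s)$, then $C'$ is a proper subprogram, and he continues by the induction hypothesis.

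*$C=C_1;C_2$.* Max uses the hypothesis for $C_1$ with postexpectation $\mathsf{wp}_c[C_2]\,(f)$. If $C_1$ terminates with a real claim, (ii) allows him to continue with the hypothesis for $C_2$.

*$C=\mathtt{while}\,(\varphi)\,\{C'\}$.* Apply Lemma 1.1 to the map $F$ of Definition 8. At the $n$-th visit to the loop head, in program state $s_n$, it provides $x_n$ with $v_n<F(x_n)(s_n)$. Max keeps his claim while the guard is evaluated. If the guard is false, then $v_n<f(s_n)$, as (ii) requires.

If the guard is true, then $v_n<\mathsf{wp}_c[C']\,(x_n)(s_n)$, and he uses the hypothesis for $C'$ with postexpectation $x_n$. If the body terminates with a real claim, then $v_{n+1}<x_n(s_{n+1})$, so the rule of Lemma 1.1 continues. A non-terminating execution with real claims either stays in one iteration of the body or visits the loop head infinitely often. Condition (iii) follows from the induction hypothesis in the first case and from Lemma 1.1 in the second. This completes the induction.

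Now consider the whole program. If it terminates in $t$ with a real claim, Max uses the claim $0$ at $\bot$ from then on. The step from $(\Downarrow,t)$ has reward $f(t)$, so it satisfies (3) by (ii). The steps at $\bot$ satisfy (3) trivially. The limit reward is $0$ on terminating runs and $c$ on the others, so both conditions of Lemma 3 hold against every deterministic scheduler of Min.

As in Appendix A.4, we obtain item 1 of Theorem 1 at $(C,s)$ with $\mathsf{wp}_c[C]\,(f)(s)$ in place of $V(s)$. The same induction with reversed inequalities, Min's rounds, and Lemma 1.2 gives item 2. If expected rewards are well defined at $(C,s)$, these two bounds identify $\mathsf{wp}_c[C]\,(f)(s)$ with the value. ∎
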